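\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assume}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\kf}{k_{\mathrm{fin}}}
\newcommand{\Es}{\mathcal E_{\mathrm{success}}}
\newcommand{\Rate}{\mathsf R_T}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{\bf The Minimax Regret of Adversarially Robust\\ Multitask Adaptive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax expected regret of multitask adaptive linear quadratic control with $m$ honest and $f$ adversarial systems. The characterization is tight up to constant factors for all $m$ and $f$, provided the horizon is long and there are no more inputs than states. The best previous bound requires an honest majority, and it loses the benefit of collaboration when a constant fraction of the systems is adversarial. We show that if exploration is assigned by lottery, the full $\sqrt m$ speedup survives any adversarial fraction bounded away from one half. We also identify the price of adversaries near one half and beyond it, and show that only heterogeneity in the input matrices matters.
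\end{abstract}

\section{Introduction}

The adaptive linear quadratic regulator (LQR) is the basic model of learning to control an unknown system \cite{AS,MTR}. For one system with $d_x$ states and $d_u$ inputs, the optimal regret over $T$ steps is of order $\sqrt{dT}$, where $d=d_u^2d_x$ \cite{SF}. A fleet of similar systems can do better by sharing data \cite{WTA,TWA,LTZAM}, but sharing exposes each member to false reports from the others.

Fallah, Toso and Anderson \cite{FTA} gave the first regret analysis of this problem. Consider a cluster with $m$ honest and $f<m$ adversarial systems, whose honest models are within $\epsilon_{\mathrm{het}}$ of each other. Up to prefactors and logarithmic terms, their main theorem bounds the expected regret of an honest system by
\begin{equation}\label{eq:old}
\sqrt{dT/m}+\lambda\sqrt{d_x\,dT}+(1+\lambda)^2\epsilon_{\mathrm{het}}^2T+(\text{misclassification rate})\cdot T .
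\end{equation}
Here $\lambda$ is the resilience coefficient of the aggregation rule, and every rule has $\lambda\ge f/m$ \cite{FGGPS}. Thus, if one percent of the fleet is adversarial, \eqref{eq:old} eventually stops improving as the fleet grows. Similar terms are unavoidable in robust distributed estimation \cite{Yin} and collaborative bandits \cite{Mitra}.

In adaptive control this term can be removed. When all systems probe with the same energy $\psi$, each report has noise of order $\psi^{-1/2}$, and an adversary can hide a bias of that order. Suppose instead that a few systems, drawn at random, probe with energy $m\psi$ while the others do not probe. The expected cost to each system is of the same order as before, but one honest report is now as accurate as the fleet average was. It remains only to choose among a few reports, which a vote can do. This leads to the following result.

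\begin{theorem}[Informal]\label{thm:informal}
Let $M=m+f$, and let the input matrices of the honest systems be within $\epsilon$ of each other. For $d_u\le d_x$ and large $T$, the minimax expected regret of an honest system is of order
\begin{equation}\label{eq:rate}
\Rate\triangleq\min\Big\{\underbrace{\sqrt{dT}}_{\text{learning alone}},\ \underbrace{\sqrt{dT/m}}_{\text{collaboration}}+\underbrace{\sqrt{\phi\,d_uT}}_{\text{adversaries}}+\underbrace{\epsilon^2T}_{\text{heterogeneity}}\Big\},
\end{equation}
where
\begin{equation}\label{eq:phi}
\phi=\phi(m,f)\triangleq\begin{cases}\min\{1,\ M/(m-f)^2\},& f<m,\\ \log_2(M/m),& f\ge m.\end{cases}
\end{equation}
\end{theorem}

If $f\le0.49M$, then $\phi=\mathcal O(1/M)$ and the collaboration term absorbs the adversarial term. The coefficient $\phi$ reaches $1$ when the honest margin $m-f$ falls to $\sqrt M$. Once the adversaries hold the majority, it grows only logarithmically. The upper bound is Theorem~\ref{thm:upper} and the lower bound is Theorem~\ref{thm:lower}.

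\subsection{Contributions}

\noindent$\bullet$ \textbf{Adversarial Systems.} We replace $\lambda\sqrt{d_x\,dT}$ in \eqref{eq:old} by $\sqrt{\phi\,d_uT}$, with a polynomial-time algorithm that tolerates any number of adversaries. No logarithm of $T$ multiplies the leading terms (Theorem~\ref{thm:upper}).

\noindent$\bullet$ \textbf{Heterogeneous Systems.} The state matrices of the honest systems may be unrelated. Unknown clusters are handled without an initial model estimate. We also cover clusters that are not separated and adversaries that lie about their cluster, the latter being a question left open in \cite{FTA} (Corollary~\ref{cor:clusters}).

\noindent$\bullet$ \textbf{Lower Bounds.} Every term of \eqref{eq:rate} is necessary, even with unlimited communication and known state matrices (Theorem~\ref{thm:lower}).

\subsection{Related Work}

Collaborative and clustered system identification are developed in \cite{WTA,TWA}, and multitask regret bounds under a shared representation in \cite{LTZAM}. Recent work on multitask LQG control \cite{LQG} concerns policy optimization without adversaries. To our knowledge, \eqref{eq:old} is the best earlier bound for our problem; see Table~\ref{tb}. Additive corruption terms also appear in recent results on federated $Q$-learning \cite{MM}. The $(f/M)\sqrt T$ lower bound for bandits in \cite{Mitra} does not carry over to LQR. There, one agent cannot gather the information of the whole fleet. Here, exploration uses energy of order $\sqrt T$ out of an available $T$, so it can be concentrated.

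Several ingredients have precedents. Client subsampling and large batches are studied for Byzantine optimization in \cite{Allouah,Yang}. Choosing from a list with trusted data is the semi-verified model of \cite{CSV}, and \cite{LiD} combines sampled proposals with voting. Our tournament is Birg\'e's \cite{Birge}, and our acceptance rule follows Lepski's method \cite{Lepski}. The jury rule adapts multilevel sampling \cite{Giles} to adversarial voters; see also \cite{LV} for adaptive sampling of non-adversarial coins. Cassel, Cohen and Koren \cite{CCK} showed that a known input matrix permits polylogarithmic regret, and we use this idea together with their abort rule. Our lower bound uses a matrix version of their instance with a small input matrix, and the reduction from regret to estimation of \cite{SF}.

\begin{table}[ht]\centering\small
\caption{Expected regret per honest system for identical honest models, omitting misclassification and polylogarithmic additive terms.}\label{tb}
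\begin{tabular}{llll}\toprule
Work & Adversaries & Regret & Matching lower bound\\\midrule
\cite{SF} & single system & $\sqrt{dT}$ (up to logarithms) & yes\\
\cite{FTA} & $f<m$ & $\sqrt{dT/m}+\lambda\sqrt{d_x\,dT}$ (up to prefactors) & no\\
This work & $f\le0.49M$ & $\sqrt{dT/m}$ & yes\\
This work & any $f$ & $\min\{\sqrt{dT},\sqrt{dT/m}+\sqrt{\phi\,d_uT}\}$ & yes\\\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}
We write $\|\cdot\|$ for Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Let $d'=d_x+d_u$ and $D=d_xd_u$, so that $d=d_uD$. The constants $C,c>0$ may change between lines. They depend only on the parameter $\kappa$ below.

\section{Problem Setup}

There are $M$ systems and a trusted server. An unknown set $\cH$ of at least $m\ge1$ systems is honest, and $f=M-m$. The numbers $M,m,T$ are known. Each $i\in\cH$ obeys
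\[
x^{(i)}_{t+1}=A^{(i)}_\star x^{(i)}_t+B^{(i)}_\star u^{(i)}_t+w^{(i)}_t,\qquad x^{(i)}_0=0,
\]
with unknown $\Theta^{(i)}_\star=[A^{(i)}_\star\ B^{(i)}_\star]$. We omit the index $i$ when the system is fixed. The stage cost is $c_t=x_t^\top Qx_t+u_t^\top Ru_t$. We use the normalization $Q\succeq I$, $R=I$ of \cite{SF}, whose perturbation bound also underlies \eqref{eq:old}. For a stabilizing gain $K$, let $P_K$ solve $P_K=Q+K^\top K+L^\top P_KL$, where $L=A_\star+B_\star K$.

\begin{assume}[Regularity]\label{as:reg}
A number $\kappa\ge2$ is known. All noise entries are independent, centered, of unit variance, and sub-Gaussian with variance proxy at most $\kappa$. Each honest system knows a stabilizing gain $K_0$ of its own, and $\|B_\star\|\le\kappa$, $\|P_{K_0}\|\le\kappa$.
\end{assume}

\begin{assume}[Input heterogeneity]\label{as:het}
$\|B^{(i)}_\star-B^{(\ell)}_\star\|_F\le\epsilon$ for all $i,\ell\in\cH$.
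\end{assume}

The parameter $\epsilon_{\mathrm{het}}$ of \cite{FTA} bounds differences of the whole models, so one can take $\epsilon\le\epsilon_{\mathrm{het}}$. We treat one cluster first and several in Corollary~\ref{cor:clusters}.

\subsection{Certainty-Equivalent Control}

The average cost of a stabilizing gain is $J(K)=\operatorname{tr}P_K$. Let $K(\Theta)$ be the optimal gain of a model $\Theta$, and put $K_\star=K(\Theta_\star)$ and $P_\star=P_{K_\star}$. A certainty-equivalent controller plays $K(\widehat\Theta)$ for an estimate $\widehat\Theta$. The regret of system $i$ is
\[
\mathcal R^{(i)}_T=\sum_{t=0}^{T-1}\big(c^{(i)}_t-J^{(i)}(K^{(i)}_\star)\big).
\]

Time is divided into blocks. In a block of length $\tau$, a system plays $u_t=Kx_t+\sigma g_t$ with fixed $K$ and $\sigma\in[0,1]$, where the $g_t$ are independent and uniform on $\{\pm1\}^{d_u}$. We say that it \emph{probes with energy} $\psi=\sigma^2\tau$. With sums taken over the block, its estimates of $B_\star$ (when $\sigma>0$) and of $L=A_\star+B_\star K$ are
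\begin{equation}\label{eq:local}
Y=\frac1{\sigma\tau}\sum_tx_{t+1}g_t^\top,\qquad
\widehat L=\Big(\sum_tx_{t+1}x_t^\top\Big)\Big(\sum_tx_tx_t^\top\Big)^{\dagger}.
\end{equation}

\subsection{Adversarial Systems}

As in \cite{FTA}, the set $\cH$ is fixed before the run. The other systems may collude and send arbitrary messages. They know the models, the algorithm and the entire past, including the honest messages of the current round. They do not know future random draws. A missing report is read as zero.

\medskip
\noindent\textbf{Goal.} Minimize $\max_{i\in\cH}\E[\mathcal R^{(i)}_T]$ in the worst case over the models, the set $\cH$ and the adversarial strategy.
\medskip

To compare two reports we use a random jury. It shrinks from stage to stage while its remaining members probe harder.

\begin{definition}[Jury rule]\label{def:jury}
A jury of rate $q\in(0,1]$ votes in stages $h=1,\dots,N$. The set $\cJ_1$ contains each system independently with probability $q$. At stage $h$, each $\ell\in\cJ_h$ casts a vote $v_{\ell,h}\in\{\pm1\}$. After these votes, $\cJ_{h+1}$ is drawn by keeping each member of $\cJ_h$ independently with probability $1/2$. With $\omega_h=2^{h-1}/(qM)$, set
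\[
S_1=\omega_1\sum_{\ell\in\cJ_1}v_{\ell,1},\qquad S_{h+1}=S_h+\omega_{h+1}\sum_{\ell\in\cJ_{h+1}}(v_{\ell,h+1}-v_{\ell,h}).
\]
The verdict is the sign of $S_h$ at the first $h$ with $|S_h|>8^{-h}$. It is arbitrary if there is no such $h$.
\end{definition}

\subsection{Multitask Adaptive Control}

Choose sufficiently large constants $C_0,C_1,C_2$, in this order, depending only on $\kappa$. Set
\begin{gather*}
N=2+\lceil\log_8M\rceil,\qquad\Lambda=\log(2MT),\qquad\Phi=D/m+\phi,\\
x_b^2=C_0d'\Lambda,\qquad W=C_1d'^3N\Lambda.
\end{gather*}
Let $\tau_0$ be the least multiple of $N+1$ that is at least $C_2W$. Epoch $k=0,\dots,\kf$ has length $\tau_k=2^k\tau_0$ and consists of equal blocks numbered $0,\dots,N$. The last epoch is cut off at time $T$. The target accuracy and the confidence levels of epoch $k$ are
\[
r_k^2=\sqrt{\frac{d_u\Phi}{\tau_k}}+\frac W{\tau_k},\qquad n_k=\kf-k+1,\qquad a_k=2n_k+\log\frac Mm .
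\]
Put $q_k=C_0a_kM/(m-f)^2$ if $f<m$, and $q_k=\infty$ otherwise. The server only draws the lotteries and relays the reports.

\begin{algorithm}[H]
\caption{Certainty-equivalent control with exploration by lottery (system $i$)}\label{alg:main}
\begin{algorithmic}[1]
\For{$k=0,\dots,\kf$}
\State Use the gain $K_k$ in every block, with $\sigma=0$ unless probing is specified.
\If{$k=0$} probe with $\sigma=1$ in block $0$ and set $\widehat B_0\gets Y$.
\Else{} obtain $\widetilde B_k$ from Algorithm~\ref{alg:id}.
\State $\widehat B_k\gets\widetilde B_k$ if $\|\widetilde B_k-\widehat B_{k-1}\|_F\le20r_{k-1}$; otherwise $\widehat B_k\gets\widehat B_{k-1}$.
\EndIf
\State Compute $\widehat L_k$ from the system's own data in block $0$.
\State $\widehat\Theta_k\gets[\widehat L_k-\widehat B_kK_k\ \ \widehat B_k]$ and $K_{k+1}\gets K(\widehat\Theta_k)$.
\EndFor
\Statex \textbf{Abort:} if ever $\|x_t\|>x_b$, or $K_k$ is undefined, or $\|K_k\|^2>2\kappa$, play $u_t=K_0x_t$ from then on.
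\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Identification of the input matrix in epoch $k$}\label{alg:id}
\begin{algorithmic}[1]
\State The server makes each system a \emph{scout} independently with probability $\min\{1,n_k/m\}$.
\State In block $0$, each scout probes with energy $C_0(D+n_k)/r_k^2$ and reports $Y$. These reports are the \emph{candidates}. If there are none, return $\widehat B_{k-1}$.
\If{$q_k\le1$}\Comment{public validation}
\State After block $0$, the server starts a jury of rate $q_k$. In block $h=1,\dots,N$, each member of $\cJ_h$ probes with energy $C_0h/r_k^2$ and reports $Y$.
\State For each pair of candidates, each such report counts as a vote for the nearer one in $\|\cdot\|_F$. The verdict of the jury is the winner of the pair.
\Else\Comment{private validation}
\State In block $1$, system $i$ probes with energy $C_0a_k/r_k^2$. In each pair, the candidate nearer to its own estimate $Y$ wins.
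\EndIf
\State Score each candidate by its largest Frobenius distance to a candidate that beats it (zero if none does). Return a candidate $\widetilde B_k$ of least score. Break all ties by index.
\end{algorithmic}
\end{algorithm}

Appendix~\ref{app:aux} checks that all these energies have $\sigma\le1$, so no large inputs are used. Neither algorithm uses $\epsilon$.

\section{Error Bounds for Multitask System Identification}

We bound the error of one block, then of one jury, and then of the whole procedure. Call a gain $K$ \emph{safe} if it is stabilizing and $\|P_K\|\le2\kappa$.

\begin{lemma}[One block]\label{lem:block}
Consider a block of length $\tau\ge2$ with a safe gain, energy $\psi\le\tau$, and a fixed initial state of squared norm at most $\tau$. For $0<s\le1$ and any fixed $V$ with $\|V\|_F=1$,
\begin{align}
\PP\big(|\langle V,Y-B_\star\rangle|>s\big)&\le4e^{-c\psi s^2},\label{eq:dir}\\
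\PP\big(\|Y-B_\star\|_F>s\big)&\le4\cdot5^De^{-c\psi s^2},\label{eq:fro}\\
\PP\big(\|\widehat L-L\|_F>s\big)&\le8\cdot5^{d_x^2}e^{-c\tau s^2}.\label{eq:loop}
\end{align}
\end{lemma}

\begin{lemma}[One jury]\label{lem:jury}
Let $f<m$ and $\gamma=(m-f)/M$. Draw a jury of rate $q$ from at most $M$ systems, of which at least $m$ are honest. Suppose that, given the past and $\cJ_h$, the honest votes at stage $h$ are independent and each is wrong with probability at most $8^{-h-1}$. Then, however the other systems vote, the verdict is wrong with probability at most $Ce^{-cq\gamma^2M}$, for universal $C,c$.
\end{lemma}

\begin{proposition}[Adversarial and heterogeneous systems]\label{prop:id}
Under Assumptions~\ref{as:reg} and~\ref{as:het}, there is an event $\Es$ of probability at least $1-T^{-2}$ such that, for all $i\in\cH$ and $0\le k<\kf$,
\begin{equation}\label{eq:id}
\E\big[\one(\Es)\|\widehat\Theta^{(i)}_k-\Theta^{(i)}_\star\|_F^2\big]\le C(r_k^2+\epsilon^2).
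\end{equation}
The expected total probing energy of system $i$ in epoch $k\ge1$ is at most $Cn_k^2\Phi/r_k^2$.
\end{proposition}

\noindent\textbf{Discussion.} Apart from heterogeneity and lower-order effects, expected energy $\psi$ per system buys squared error $(D/m+\phi)/\psi$. The part $D/m$ pays for producing one good candidate, and the part $\phi$ pays for recognizing it. Recognition uses only one-dimensional comparisons, so $\phi$ does not involve the dimension. A one-stage majority vote would need honest error rates of order $\gamma$, at an extra factor $\log(2/\gamma)$ in energy. The shrinking jury avoids that factor.

\section{Regret Analysis}

Write $\Gamma=d'^4\log(2M)\log^2(2MT)$ for the lower-order term.

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{as:reg} and~\ref{as:het}, for all $m\ge1$, $f\ge0$ and $T\ge1$, Algorithm~\ref{alg:main} guarantees for every $i\in\cH$ that
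\[
\E[\mathcal R^{(i)}_T]\le C\Big(\sqrt{dT/m}+\sqrt{\phi\,d_uT}+\epsilon^2T+\Gamma\Big).
\]
A system that runs the algorithm alone, with $M=m=1$, has expected regret at most $C(\sqrt{dT}+\Gamma)$. Given $\epsilon$, the better of the two options therefore achieves $C(\Rate+\Gamma)$.
\end{theorem}

\begin{corollary}[Unknown clusters]\label{cor:clusters}
Let the honest systems in a fleet of size $M$ form unknown clusters $\cH_1,\dots,\cH_{N_c}$, each satisfying Assumptions~\ref{as:reg} and~\ref{as:het}. The members of $\cH_j$ are given its size $m_j$.
\begin{enumerate}
\item[(a)] With no further assumption, every $i\in\cH_j$ can be guaranteed
\[
\E[\mathcal R^{(i)}_T]\le C\Big(\sqrt{dT/m_j}+\sqrt{d_uT\log(2M/m_j)}+\epsilon^2T+\Gamma\Big).
\]
\item[(b)] Suppose that, for a known $\Delta>0$, the Frobenius distance between honest models is at most $\Delta/4$ within clusters and at least $\Delta$ across clusters. Every system announces a model after epoch $0$. Suppose that, whatever the history, at most $f_j$ adversaries announce a model within $5\Delta/8$ of a model in $\cH_j$, and that $f_j$ is given to the members of $\cH_j$. Then every $i\in\cH_j$ can be guaranteed
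\[
\E[\mathcal R^{(i)}_T]\le C\Big(\sqrt{dT/m_j}+\sqrt{\phi(m_j,f_j)\,d_uT}+\epsilon^2T+(1+\Delta^{-2})\Gamma\Big).
\]
\end{enumerate}
\end{corollary}

\begin{theorem}[Lower bound]\label{thm:lower}
There are universal $C,c>0$ with the following property. Let $d_u\le d_x$, $m\ge1$, $f\ge0$, $\epsilon\ge0$ and $T\ge C(d+md_x)$. For every randomized protocol, there are an instance satisfying Assumptions~\ref{as:reg} and~\ref{as:het} with $\kappa=2$, an adversarial strategy, and a system $i\in\cH$ such that
\[
\E[\mathcal R^{(i)}_T]\ge c\,\Rate .
\]
The protocol may communicate without limit and may know $\epsilon$ and the state matrices.
\end{theorem}

\noindent\textbf{Discussion.} Theorems~\ref{thm:upper} and~\ref{thm:lower} give Theorem~\ref{thm:informal} as soon as $T\ge C(d+md_x)$ and $\Gamma\le\sqrt{dT/m}$. They also show that the bias $\epsilon^2T$ cannot be reduced until it exceeds the regret of learning alone.

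Corollary~\ref{cor:clusters}(b) corresponds to the setting of \cite{FTA}. There, too, the clusters are separated, the adversaries keep their cluster identities, and the schedule uses the cluster size, the corruption level and the separation. For $f_j\le0.49(m_j+f_j)$, only the collaboration and heterogeneity terms of \eqref{eq:old} remain, apart from polylogarithmic terms.

Like \eqref{eq:old}, our bounds are in expectation. Here the expectation includes the lotteries, and a system that is drawn pays more than the average in that epoch. The proof also needs $\cH$ to be fixed before the draws.

\subsection{Proof Idea}

Epoch $k$ costs about $\tau_k(r_k^2+\epsilon^2)$ for model error and $n_k^2d_u\Phi/r_k^2$ for probing. The choice of $r_k$ balances these up to the factor $n_k^2$. Identification fails in epoch $k$ with probability $\mathcal O(e^{-n_k})$. The acceptance rule keeps the error after a failure at the scale of $r_{k-1}$. Late epochs can therefore use constant confidence, and no factor $\log T$ multiplies $\sqrt T$.

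For the lower bound, take $\|B_\star\|_F=r$. A system with regret much smaller than $Tr^2$ must locate $B_\star$ to within $r/10$, while spending input energy $\mathcal O(Tr^2)$. An adversarial majority simulates $M/m$ plausible clusters, so the system must learn $\log_2(M/m)$ bits from its own data. A large minority simulates the plant $-B_\star$, which discounts the information from the other systems by a factor of order $\gamma^2+1/M$.

\section{Future Work}

Three questions remain. The first is the price of choosing between collaboration and isolation without knowing $\epsilon$ or $m$. The second is the optimal regret when systems can be corrupted after the lottery is announced, or when the bound must hold for all systems with high probability. The third concerns short horizons, where $\Gamma$ dominates and we have not optimized the bound.

\appendix
\section{Appendix Roadmap}

Appendix~\ref{app:aux} lists the standard facts that we use and checks the parameter choices. Appendix~\ref{app:id} proves the identification bounds for an idealized run of the algorithm. Appendix~\ref{app:success} shows that this run agrees with the actual one with high probability. Appendix~\ref{app:regret} proves Theorem~\ref{thm:upper} and Corollary~\ref{cor:clusters}, and Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

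\section{Auxiliary Results}\label{app:aux}

\noindent\textbf{Probability.} Besides the inequalities of Hoeffding, Bernstein and Pinsker, we use the following.
\begin{itemize}
\item (Hanson--Wright \cite{RV}.) If $\xi$ has independent centered sub-Gaussian entries with variance proxy at most $\kappa$, then
\[
\PP(|\xi^\top H\xi-\E\xi^\top H\xi|>y)\le2\exp\big(-c\min\{y^2/\|H\|_F^2,\ y/\|H\|\}\big).
\]
\item The unit sphere of $\mathbb R^p$ has a $1/2$-net of size at most $5^p$, and $\|z\|\le2\max_V\langle V,z\rangle$ over this net.
\item (\cite{DS}.) A $p\times n$ standard Gaussian matrix with $p\le n$ has least singular value at least $\sqrt n-\sqrt p-y$, with probability at least $1-e^{-y^2/2}$.
\item (Harris \cite{Harris}.) Increasing events are nonnegatively correlated under a product measure on $\{\pm1\}^n$.
\end{itemize}

\noindent\textbf{Control.} A safe gain satisfies $P_K\succeq I+K^\top K$ and $L^\top P_KL\preceq(1-\frac1{2\kappa})P_K$. Hence
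\begin{equation}\label{eq:stable}
\|K\|^2\le2\kappa,\qquad\|L^t\|^2\le2\kappa\big(1-\tfrac1{2\kappa}\big)^t.
\end{equation}
For any causal policy with finite second moments, completing the square in the Riccati equation and telescoping gives
\begin{equation}\label{eq:identity}
\E[\mathcal R_T]=\sum_{t<T}\E\big[\delta_t^\top(I+B_\star^\top P_\star B_\star)\delta_t\big]-\E[x_T^\top P_\star x_T],\qquad\delta_t\triangleq u_t-K_\star x_t.
\end{equation}

\begin{lemma}[Certainty equivalence, from \cite{SF}]\label{lem:ce}
If $\|\widehat\Theta-\Theta_\star\|_F\le c$, then $K=K(\widehat\Theta)$ is well defined and safe, and $\|K-K_\star\|_F^2\le C\|\widehat\Theta-\Theta_\star\|_F^2$.
\end{lemma}
\begin{proof}
By \cite[Theorem 3]{SF}, if the model error is below an inverse polynomial in $\|P_\star\|$, then $K$ is well defined and stabilizing, and
\[
J(K)-J(K_\star)\le142\|P_\star\|^8\|\widehat\Theta-\Theta_\star\|_F^2 .
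\]
Here $\|P_\star\|\le\|P_{K_0}\|\le\kappa$. Moreover,
\[
P_K-P_\star=\sum_{t\ge0}(L^t)^\top(K-K_\star)^\top(I+B_\star^\top P_\star B_\star)(K-K_\star)L^t .
\]
So the trace $J(K)-J(K_\star)$ of this matrix bounds both $\|K-K_\star\|_F^2$ and $\|P_K-P_\star\|$.
\end{proof}

\noindent\textbf{Parameters.} If $\kf\ge1$, then $\tau_{\kf}<2T$. Thus, for $k\ge1$,
\begin{equation}\label{eq:epochs}
\tau_k\le2^{2-n_k}T,\qquad n_k\le\kf\le2\Lambda,\qquad a_k\le5\Lambda.
\end{equation}
Since $r_k^{-2}\le\tau_k/W$ and $N\le C\Lambda$, every energy in Algorithm~\ref{alg:id} is at most $CC_0D\Lambda\tau_k/W$. For large $C_1$ this is at most the block length $\tau_k/(N+1)$, so $\sigma\le1$. For large $C_1$ we also have $d_u\Phi\le W$. In addition, every block length $\tau$ satisfies $\tau\ge x_b^2$, and $\|L^\tau\|\le1/2$ for all safe gains. Finally,
\begin{equation}\label{eq:radii}
r_0^2\le C_2^{-1/2}+C_2^{-1},\qquad\sqrt2\,r_k^2\le r_{k-1}^2\le2r_k^2,\qquad\sum_{l\ge j}r_l\le7r_j.
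\end{equation}

\section{Multitask System Identification}\label{app:id}

\subsection{Identification from One Block}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Index the block by $t=0,\dots,\tau-1$, and let $\xi$ collect the entries of its $g_t$ and $w_t$. Stack any of the sequences $(x_t)$, $(x_{t+1})$, $(g_t)$, $(x_{t+1}-Lx_t)$ into a vector. By \eqref{eq:stable}, this vector has the form $\mu+G\xi$, with deterministic $\mu,G$ satisfying $\|\mu\|\le C\sqrt\tau$ and $\|G\|\le C$.

Take two such sequences $y,z$ and a matrix $V$ of matching size with $\|V\|_F=1$. Then $\langle V,\sum_ty_tz_t^\top\rangle=y^\top(I_\tau\otimes V)z$ is a quadratic polynomial in $\xi$. The matrix of its quadratic part has spectral norm at most $C$ and Frobenius norm at most $C\sqrt\tau$. The coefficient vector of its linear part has norm at most $C\sqrt\tau$. The Hanson--Wright and Hoeffding inequalities give, for $s\le1$,
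\begin{equation}\label{eq:hw}
\PP\Big(\Big|\Big\langle V,\sum_t(y_tz_t^\top-\E y_tz_t^\top)\Big\rangle\Big|>\tau s\Big)\le4e^{-c\tau s^2}.
\end{equation}
Since $\E x_{t+1}g_t^\top=\sigma B_\star$, using \eqref{eq:hw} with $\sigma s$ in place of $s$ proves \eqref{eq:dir}. A net then gives \eqref{eq:fro}.

Next, $\sum_t(x_{t+1}-Lx_t)x_t^\top$ has mean zero, and $\sum_t\E x_tx_t^\top\succeq(\tau-1)I\succeq\frac\tau2I$. By \eqref{eq:hw} and a net, outside an event of probability $8\cdot5^{d_x^2}e^{-c\tau s^2}$,
\[
\Big\|\sum_t(x_{t+1}-Lx_t)x_t^\top\Big\|_F\le\frac{\tau s}4\qquad\text{and}\qquad\sum_tx_tx_t^\top\succeq\frac\tau4I.
\]
Together these imply $\|\widehat L-L\|_F\le s$.
\end{proof}

\subsection{The Jury Rule}

\begin{proof}[Proof of Lemma~\ref{lem:jury}]
By symmetry, let $+1$ be the right answer. Write $\Upsilon=q\gamma^2M$. We may assume that $\Upsilon$ exceeds a large universal constant, since otherwise the claim is trivial. Let $H$ be the least $h$ with $8^{-h}<\gamma/8$. Then $8^{-H}\ge\gamma/64$, and $H\le N$ because $\gamma\ge1/M$.

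Put $y_\ell=1$ for honest $\ell$ and $y_\ell=-1$ otherwise. Define
\[
G=\omega_1\sum_{\ell\in\cJ_1}y_\ell,\qquad
\alpha_h=\omega_h\sum_{\ell\in\cJ_h\setminus\cH}(1+v_{\ell,h}),\qquad
\beta_h=\omega_h\sum_{\ell\in\cJ_h\cap\cH}(1-v_{\ell,h}).
\]
Thus $\alpha_h\ge0$ measures the right adversarial votes and $\beta_h\ge0$ the wrong honest ones. The error caused by thinning the jury is
\[
X_h=\omega_h\sum_{\ell\in\cJ_h}\big(1-2\cdot\one(\ell\in\cJ_{h+1})\big)(v_{\ell,h}-y_\ell).
\]
We have $\alpha_h-\beta_h=\omega_h\sum_{\ell\in\cJ_h}(v_{\ell,h}-y_\ell)$ and $\omega_{h+1}=2\omega_h$. Hence
\begin{equation}\label{eq:S}
S_h=G+\alpha_h-\beta_h+\sum_{j<h}X_j.
\end{equation}
We show that each of three events fails with probability at most $Ce^{-c\Upsilon}$.

\smallskip
\noindent\emph{(E1) $G\ge\gamma/2$.} The variable $qMG$ is a sum of independent terms, each within $1$ of its mean. Its mean is at least $q\gamma M$ and its variance at most $qM$. Bernstein's inequality bounds the failure probability by $e^{-\Upsilon/10}$.

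\smallskip
\noindent\emph{(E2) $\beta_h\le8^{-h}$ for all $h\le H$.} Let $Z_h=\beta_h/(2\omega_h)$ be the number of wrong honest votes. The systems belong to $\cJ_h$ independently with probability $1/(M\omega_h)$. Conditioning on $\cJ_h$ and then averaging gives $\E e^{Z_h}\le\exp((e-1)8^{-h-1}/\omega_h)$. By Markov's inequality,
\[
\PP(\beta_h>8^{-h})\le\exp\Big(-\frac{8^{-h}}{4\omega_h}\Big)=\exp\Big(-\frac{qM16^{-h}}2\Big)\le\exp(-c\Upsilon16^{H-h}).
\]
The last step uses $16^{-H}\ge(\gamma/64)^2$. Now sum over $h\le H$.

\smallskip
\noindent\emph{(E3) For all $h<H$, if $\alpha_h+\beta_h\le3\cdot8^{-h}$ then $|X_h|\le\frac\gamma8(\frac23)^h$.} Condition on everything up to and including the votes of stage $h$. Then $X_h$ is a Rademacher sum whose squared coefficients add up to $2\omega_h(\alpha_h+\beta_h)$. Under the premise, this is at most $3\cdot4^{-h}/(qM)$. By Hoeffding's inequality, the implication fails with probability at most $2\exp(-\Upsilon(16/9)^h/384)$. Now sum over $h$.

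\smallskip
Assume (E1)--(E3). Suppose that no verdict is reached before stage $h\le H$, and that $|X_j|\le\frac\gamma8(\frac23)^j$ for $j<h$. Both conditions hold for $h=1$. Then $|\sum_{j<h}X_j|\le\gamma/4$, and \eqref{eq:S} gives
\[
S_h\ge\gamma/4+\alpha_h-8^{-h}>-8^{-h}.
\]
So a verdict at stage $h$ is right. If $h=H$, the same inequality gives $S_H>8^{-H}$, so a verdict is reached. If $h<H$ and there is no verdict, then $S_h\le8^{-h}$, which forces $\alpha_h\le2\cdot8^{-h}$. The premise of (E3) then holds, and the induction continues at $h+1$.
\end{proof}

\subsection{Adversarially Robust System Identification}\label{app:ideal}

For the analysis we define an \emph{ideal run}. It uses the same random variables and adversarial strategy as the actual run, with three changes for the honest systems.
\begin{enumerate}
\item They never abort.
\item At the start of a block, a state of norm larger than $x_b$ is reset to zero.
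\item If $\widehat B_0$ has squared Frobenius error larger than $W/\tau_0$, it is replaced by $B_\star$. If $\widehat L_k$ has squared Frobenius error larger than $W/\tau_k$, it is replaced by $A_\star+B_\star K_k$.
\end{enumerate}
The rest of this subsection concerns the ideal run.

\medskip
\noindent$\bullet$ \textbf{All gains are safe.} The gain $K_0$ is safe. Suppose that $K_k$ is safe. The estimate of $A_\star$ has error $(\widehat L_k-A_\star-B_\star K_k)-(\widehat B_k-B_\star)K_k$, so
\begin{equation}\label{eq:theta}
\|\widehat\Theta_k-\Theta_\star\|_F^2\le C\big(W/\tau_k+\|\widehat B_k-B_\star\|_F^2\big).
\end{equation}
Whatever the reports are, the acceptance rule and \eqref{eq:radii} give $\|\widehat B_k-B_\star\|_F\le141r_0$. For large $C_2$, Lemma~\ref{lem:ce} shows that $K_{k+1}$ is safe. Consequently Lemma~\ref{lem:block} applies to every complete block of every honest system, conditionally on the past. Given the past, the data of different honest systems in a block are independent.

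\medskip
\noindent$\bullet$ \textbf{Selection error.} Fix $i\in\cH$ and $1\le k<\kf$, and let $\eta=r_k+\epsilon$. We claim that
\begin{equation}\label{eq:select}
\PP\big(\|\widetilde B_k-B^{(i)}_\star\|_F>10\max\{r_k,\epsilon\}\big)\le3e^{-n_k}.
\end{equation}
The probability that there is no honest scout is at most $e^{-n_k}$. Otherwise, let $Y^\circ$ be the report of the honest scout of least index. By \eqref{eq:fro}, its error exceeds $r_k$ with probability at most $4\cdot5^De^{-cC_0(D+n_k)}\le e^{-n_k}$. Outside these two events,
\[
\|Y^\circ-B^{(\ell)}_\star\|_F\le\eta\qquad\text{for all }\ell\in\cH.
\]

Condition on such a history up to the end of block $0$. This fixes all candidates. Take a candidate $Y'$ with $\|Y'-Y^\circ\|_F>4\eta$, and put $V=(Y'-Y^\circ)/\|Y'-Y^\circ\|_F$. If a later estimate $Y$ of an honest system $\ell$ satisfies $\langle V,Y-B_\star^{(\ell)}\rangle\le r_k$, then
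\[
\langle V,Y-Y^\circ\rangle\le2\eta<\tfrac12\|Y'-Y^\circ\|_F,
\]
so $Y$ is strictly nearer to $Y^\circ$ than to $Y'$. By \eqref{eq:dir}, an honest estimate made with energy $\psi$ therefore favors $Y'$ with probability at most $4e^{-c\psi r_k^2}$.

Under private validation, this probability is at most $e^{-a_k}$. At stage $h$ of public validation it is at most $8^{-h-1}$, so Lemma~\ref{lem:jury} applies with $q_k\gamma^2M=C_0a_k$. In both cases $Y'$ beats $Y^\circ$ with probability at most $e^{-a_k}$. The expected number of candidates is at most $n_kM/m$. Hence some such $Y'$ beats $Y^\circ$ with probability at most $n_ke^{-2n_k}\le e^{-n_k}$.

If none does, $Y^\circ$ has score at most $4\eta$. Every candidate farther than $4\eta$ from $Y^\circ$ is beaten by $Y^\circ$ and has a larger score. Thus $\|\widetilde B_k-B^{(i)}_\star\|_F\le5\eta$, which proves \eqref{eq:select}.

\medskip
\noindent$\bullet$ \textbf{Mean squared error.} Call epoch $k$ \emph{good} if $\|\widetilde B_k-B_\star\|_F\le10\max\{r_k,\epsilon\}$. If epochs $1,\dots,k$ are good, then
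\begin{equation}\label{eq:inv}
\|\widehat B_k-B_\star\|_F\le10\max\{r_k,\epsilon\}.
\end{equation}
This is true for $k=0$; assume it for $k-1$. If $\epsilon\le r_{k-1}$, then $\|\widetilde B_k-\widehat B_{k-1}\|_F\le20r_{k-1}$, so $\widetilde B_k$ is accepted. If $\epsilon>r_{k-1}$, both $\widetilde B_k$ and $\widehat B_{k-1}$ are within $10\epsilon$ of $B_\star$. In either case \eqref{eq:inv} follows.

If instead $j\le k$ is the first epoch that is not good, then \eqref{eq:inv} at $j-1$ and the acceptance rule give
\[
\|\widehat B_k-B_\star\|_F\le10\max\{r_{j-1},\epsilon\}+20\sum_{l\ge j-1}r_l\le10\epsilon+150r_{j-1}.
\]
We have $r_{j-1}^2\le2^{k-j+1}r_k^2$ and $n_j\ge k-j+1$. Combining these with \eqref{eq:theta} and \eqref{eq:select}, we obtain
\begin{equation}\label{eq:ideal}
\E\|\widehat\Theta_k-\Theta_\star\|_F^2\le C\Big(\epsilon^2+r_k^2+r_k^2\sum_{j=1}^k(2/e)^{k-j+1}\Big)\le C(\epsilon^2+r_k^2).
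\end{equation}

\noindent$\bullet$ \textbf{Probing energy.} Scouting uses expected energy at most $(n_k/m)C_0(D+n_k)/r_k^2\le Cn_k^2(D/m)/r_k^2$. For validation there are three cases. Note that $a_k\le3n_k$ when $f<m$.
\begin{itemize}
\item If $q_k\le1$, then $\phi=M/(m-f)^2$ and $q_k=C_0a_k\phi$. The expected energy is $\sum_hq_k2^{1-h}C_0h/r_k^2\le Cn_k\phi/r_k^2$.
\item If $f<m$ and $q_k>1$, then $C_0a_k\phi\ge1$. The energy is $C_0a_k/r_k^2\le C_0^2a_k^2\phi/r_k^2\le Cn_k^2\phi/r_k^2$.
\item If $f\ge m$, then $a_k\le3n_k\phi$, and the energy is at most $Cn_k\phi/r_k^2$.
\end{itemize}
The total is at most $Cn_k^2\Phi/r_k^2$. This bound uses only the lotteries, so it holds in the actual run as well.

\section{The Probability of the Success Event}\label{app:success}

Let $\Es$ be the event that, in the ideal run, no honest state has norm above $x_b$ and no estimate is replaced.

\begin{lemma}\label{lem:success}
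$\PP(\Es)\ge1-T^{-2}$, and the actual and ideal runs coincide on $\Es$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:fro} and \eqref{eq:loop} with $s^2=W/\tau_k$. Each replacement has probability at most $8\cdot5^{d'^2}e^{-cW/(N+1)}\le(2MT)^{-4}$.

After $t$ steps of a block started at $x$, the state is $L^tx+\zeta_t$. By \eqref{eq:stable}, $\zeta_t$ is conditionally sub-Gaussian with variance proxy $C$ in every direction. Let $z=x_b/(1+2\sqrt{2\kappa})$. A net gives $\PP(\|\zeta_t\|>z)\le5^{d_x}e^{-cz^2}\le(2MT)^{-4}$.

There are at most $2MT$ events of these two kinds. Suppose that none occurs. Since $\|L^\tau\|\le1/2$ over a block, induction shows that every block starts at a state of norm at most $2z$. All states then have norm at most $2\sqrt{2\kappa}\,z+z=x_b$, so $\Es$ holds.

On $\Es$ there is no reset and no replacement. All gains are safe, so by \eqref{eq:stable} no abort condition is met. The two runs agree by induction on time.
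\end{proof}

Lemma~\ref{lem:success} and \eqref{eq:ideal} give \eqref{eq:id}. This completes the proof of Proposition~\ref{prop:id}.

\section{Regret Analysis}\label{app:regret}

\subsection{Regret with Adversarial Systems}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $i\in\cH$. By \eqref{eq:identity} and Lemma~\ref{lem:success}, $\E[\mathcal R^{(i)}_T]\le C(R_1+R_2)$, where
\[
R_1=\sum_{t<T}\E\|\delta_t^{\mathrm{ideal}}\|^2,\qquad R_2=\sum_{t<T}\E\big[\one(\Es^c)\|\delta_t\|^2\big].
\]

In the actual run, the abort rule ensures $\|u_t-K_0x_t\|\le Cx_b$ at all times. Since $K_0$ is safe, \eqref{eq:stable} gives $\E\|x_t\|^4\le Cx_b^4$, and hence $\E\|\delta_t\|^4\le Cx_b^4$. By Cauchy--Schwarz,
\[
R_2\le CTx_b^2\,\PP(\Es^c)^{1/2}\le Cx_b^2 .
\]

In the ideal run, $\delta_t=(K_k-K_\star)x_t+\sigma g_t$ during epoch $k$. Condition on the start of a block of length $\tau$ and energy $\psi$. By \eqref{eq:stable}, $\|\sum_t\E x_tx_t^\top\|\le C(x_b^2+\tau)\le C\tau$. The block therefore contributes at most
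\[
C\tau\|K_k-K_\star\|_F^2+d_u\psi .
\]
Epoch $0$ contributes at most $Cd'\tau_0$. For $k\ge1$, use Lemma~\ref{lem:ce}, \eqref{eq:ideal} and the energy bound. Epoch $k$ contributes at most
\[
C\Big(\tau_k(r_{k-1}^2+\epsilon^2)+\frac{n_k^2d_u\Phi}{r_k^2}\Big)\le C\Big(n_k^2\sqrt{d_u\Phi\tau_k}+W+\epsilon^2\tau_k\Big).
\]
Summing with \eqref{eq:epochs} and $\sum_nn^22^{-n/2}<\infty$ yields
\begin{equation}\label{eq:final}
\E[\mathcal R^{(i)}_T]\le C\Big(\sqrt{d_u\Phi T}+\epsilon^2T+W\Lambda+d'\tau_0\Big).
\end{equation}
Finally, $d_u\Phi=d/m+\phi d_u$ and $W\Lambda+d'\tau_0\le C\Gamma$. For a system running alone, take $M=m=1$ and $\epsilon=0$, so that $\phi=1$.
\end{proof}

\subsection{Regret with Unknown Clusters}

\begin{proof}[Proof of Corollary~\ref{cor:clusters}]
To let different clusters use different lottery rates, the server publishes independent uniform variables $U_\ell\in[0,1]$ at each draw. A system using rate $p$ regards $\ell$ as drawn if $U_\ell\le p$.

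(a) The members of $\cH_j$ run Algorithm~\ref{alg:main} with $(m,f)=(m_j,M-m_j)$. From their point of view, the behavior of all other systems is an admissible adversarial strategy. Apply Theorem~\ref{thm:upper} and $\phi(m_j,M-m_j)\le\log_2(2M/m_j)$.

(b) Compute $N,\Lambda,x_b,W$ from the fleet size. Let $\tau_0$ be the least multiple of $N+1$ that is at least $C_2(1+\Delta^{-2})W$. After epoch $0$, each honest system announces $\widehat\Theta_0$. From then on, system $i$ listens only to its \emph{pool}, the systems whose announcement is within $\Delta/2$ of its own. The members of $\cH_j$ use $(m_j,f_j,m_j+f_j)$ in place of $(m,f,M)$ in all other parameters.

Define the ideal run and $\Es$ using the honest systems of all clusters. In the ideal run, \eqref{eq:theta} shows that each honest announcement has error at most $C\sqrt{W/\tau_0}\le\Delta/8$. Honest announcements are thus at distance at most $\Delta/2$ within a cluster and at least $3\Delta/4$ across clusters. An adversary in the pool of $i$ has announced a model within $5\Delta/8$ of $\Theta_\star^{(i)}$.

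So the pool of $i\in\cH_j$ consists of $\cH_j$ and at most $f_j$ adversaries, and it is fixed before the first lottery. The analysis of system $i$ in Appendix~\ref{app:ideal} needs only such a pool, with all members of $\cH_j$ following the same probing schedule. Lemma~\ref{lem:success} is unchanged. Hence \eqref{eq:final} holds with $\Phi=D/m_j+\phi(m_j,f_j)$ and $d'\tau_0\le C(1+\Delta^{-2})\Gamma$.
\end{proof}

\section{Regret Lower Bound}\label{app:lower}

Throughout this appendix, $A_\star=\frac12I$, $Q=I$, $R=I$, $K_0=0$, and the noise is standard Gaussian. Then $P_{K_0}=\frac43I$, so Assumption~\ref{as:reg} holds with $\kappa=2$ whenever $\|B_\star\|\le2$. All constants are universal.

\subsection{From Regret to Identification}

\begin{lemma}\label{lem:reduce}
There is $c_0\in(0,1)$ with the following property. Suppose that $\|B_\star\|_F=r\le c_0$, that $Tr^2\ge d_x/c_0$, and that a causal policy has $\E[\mathcal R_T]\le c_0Tr^2$. Then
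\begin{equation}\label{eq:energy}
\sum_{t<T}\E\|u_t\|^2\le3Tr^2.
\end{equation}
Moreover, let $\widehat K=(\sum_{t<T}u_tx_t^\top)(\sum_{t<T}x_tx_t^\top)^\dagger$ and $\widehat B=-\frac32\widehat K^\top$. Then $\|\widehat B-B_\star\|_F\le r/10$ with probability at least $0.9$.
\end{lemma}
\begin{proof}
Write $B=B_\star$ and $P=P_\star$, and take $c_0$ small throughout. We have $P\preceq\frac43I$ and
\[
\tfrac34P=I-\tfrac14PB(I+B^\top PB)^{-1}B^\top P,\qquad K_\star=-\tfrac12(I+B^\top PB)^{-1}B^\top P .
\]
The first identity gives $\|P-\frac43I\|\le r^2$. The second then gives
\begin{equation}\label{eq:Kstar}
\|K_\star\|_F\le\tfrac23r,\qquad\|K_\star+\tfrac23B^\top\|_F\le2r^3.
\end{equation}
In particular, $L=\frac12I+BK_\star$ has norm at most $0.6$.

Split $x_t=\bar x_t+y_t$, where $\bar x_t=\sum_{s<t}L^{t-1-s}w_s$ and $y_t=\sum_{s<t}L^{t-1-s}B\delta_s$. Then $\E\bar x_t\bar x_t^\top\preceq2I$, and Young's convolution inequality gives $\sum_{t\le T}\|y_t\|^2\le7r^2\sum_{t<T}\|\delta_t\|^2$. Let $\mathcal V=\sum_{t<T}\E\|\delta_t\|^2$, which is finite because the expected cost is. By \eqref{eq:identity},
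\[
\E[\mathcal R_T]\ge\mathcal V-\tfrac43(4d_x+14r^2\mathcal V)\ge\tfrac12\mathcal V-6d_x .
\]
Hence $\mathcal V\le14c_0Tr^2$. From $u_t=K_\star\bar x_t+K_\star y_t+\delta_t$ we obtain
\[
\sum_{t<T}\E\|u_t\|^2\le3\big(\tfrac89Tr^2+4r^4\mathcal V+\mathcal V\big)\le3Tr^2 .
\]

Each of the following holds with probability at least $0.97$:
\[
\sum_{t<T}\|u_t\|^2\le100Tr^2,\qquad\sum_{t<T}\|\delta_t\|^2\le500c_0Tr^2,\qquad\sigma_{\min}[w_0\cdots w_{T-2}]\ge0.9\sqrt T.
\]
The first two follow from Markov's inequality. The third follows from the Gaussian singular value bound, since $T\ge d_x/c_0^3$. Assume all three, and let $X=[x_0\cdots x_{T-1}]$. As $w_t=x_{t+1}-\frac12x_t-Bu_t$, every unit vector $z$ satisfies
\[
0.9\sqrt T\le\tfrac32\|z^\top X\|+10r^2\sqrt T .
\]
Thus $\sigma_{\min}(X)\ge\sqrt T/2$. Since $\widehat K-K_\star=[\delta_0\cdots\delta_{T-1}]X^\dagger$, it follows that $\|\widehat K-K_\star\|_F\le2\sqrt{500c_0}\,r$. By \eqref{eq:Kstar}, $\|\widehat B-B\|_F\le3\sqrt{500c_0}\,r+3r^3\le r/10$.
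\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $r^2=c_1\Rate/T$, for a small universal $c_1\le\min\{c_0^2,1/3\}$. We have $\sqrt{dT/m}\le\Rate\le\sqrt{dT}$. So the condition $T\ge C(d+md_x)$ ensures $r\le c_0$ and $Tr^2\ge d_x/c_0$. Suppose that some protocol gives every honest system expected regret at most $c_0Tr^2=c_0c_1\Rate$ on every admissible instance. We derive a contradiction.

\medskip
\noindent\textbf{Worlds.} A \emph{world} $\mathbf B=(B^{(1)},\dots,B^{(M)})$ assigns an input matrix to every system, and all systems follow the protocol. Call a system \emph{protected} if it belongs to a set of at least $m$ systems whose matrices are pairwise within $\epsilon$. Such a set can be declared honest, with the remaining systems acting as adversaries that simulate their assigned plants. Hence Lemma~\ref{lem:reduce} applies to every protected system whose matrix has Frobenius norm $r$.

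All inputs are functions of the random seed of the protocol and of the states observed so far. Let $\PP_{\mathbf B}$ be the joint law of the seed and all states. The chain rule gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(\PP_{\mathbf B}\|\PP_{\mathbf B'})=\frac12\sum_{\ell}\sum_{t<T}\E_{\mathbf B}\|(B^{(\ell)}-B'^{(\ell)})u_t^{(\ell)}\|^2.
\end{equation}

We need an orthonormal basis $E_1,\dots,E_D$ of $\mathbb R^{d_x\times d_u}$ with $\|E_a\|^2\le2/d_u$. Let $F$ be the orthogonal discrete cosine matrix of size $d_u$, whose entries have modulus at most $\sqrt{2/d_u}$. Take the matrices $\sum_{b=1}^{d_u}F_{lb}\,\mathbf e_{b+h}\mathbf e_b^\top$ for $l\le d_u$ and $h\le d_x$, where the $\mathbf e$'s are coordinate vectors and row indices are taken modulo $d_x$. They are orthonormal. Since $d_u\le d_x$, each has at most one nonzero entry per row and column, which gives the norm bound.

For $s\le D$ and $\theta\in\{\pm1\}^s$, put $B_\theta=\frac r{\sqrt s}\sum_{a\le s}\theta_aE_a$. Suppose that a protected system has matrix $B_\theta$ and that one sign of $\theta$ is flipped. By \eqref{eq:energy}, this system contributes to \eqref{eq:kl} at most
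\begin{equation}\label{eq:flip}
\frac12\cdot\frac{4r^2}s\cdot\frac2{d_u}\cdot3Tr^2=\frac{12c_1^2\Rate^2}{s\,d_uT}.
\end{equation}

\noindent\textbf{Assouad's argument.} We claim that there is no family of worlds indexed by $\theta\in\{\pm1\}^s$ in which system $1$ is protected, has matrix $B_\theta$, and neighboring worlds have divergence at most $1/8$. Indeed, in such a family neighbors are within total variation $1/4$, by Pinsker's inequality. For uniform $\theta$, any estimator then gets each sign wrong with probability at least $3/8$. But consider $\hat\theta_a=\operatorname{sign}\langle E_a,\widehat B\rangle$, with $\widehat B$ from Lemma~\ref{lem:reduce} for system $1$. Each wrong sign adds at least $r^2/s$ to $\|\widehat B-B_\theta\|_F^2$. The expected fraction of wrong signs is therefore at most $0.01+0.1<3/8$, which proves the claim.

One of the three summands in \eqref{eq:rate} is at least $\Rate/3$, so the following cases are exhaustive.

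\medskip
\noindent$\bullet$ \textbf{Case 1: $\Rate\le120\sqrt{dT/m}$.} Take $s=D$. Give $B_\theta$ to systems $1,\dots,m$ and the zero matrix to the rest. By \eqref{eq:flip}, neighbors have divergence at most $12\cdot120^2c_1^2\le1/8$, contradicting the claim.

\medskip
\noindent$\bullet$ \textbf{Case 2: $\Rate\le3\epsilon^2T$.} Then $r\le\epsilon$. Take $s=D$. Give $B_\theta$ to system $1$ and the zero matrix to the rest, so that system $1$ is protected. Only its matrix changes with $\theta$. Since $\Rate^2\le dT$, neighbors have divergence at most $12c_1^2\le1/8$, contradicting the claim.

\medskip
\noindent$\bullet$ \textbf{Case 3: $\Rate\le3\sqrt{\phi d_uT}$ and $f\ge m$.} Take $s=\min\{\lfloor\phi\rfloor,D\}\ge1$, so that $\Rate^2\le18sd_uT$. As $2^sm\le M$, we can form $2^s$ disjoint groups of size $m-1$ among systems $2,\dots,M$. Index them by $\theta'\in\{\pm1\}^s$. Give $B_{\theta'}$ to group $\theta'$ and zero to any leftover systems. In world $\theta$, system $1$ has matrix $B_\theta$, and it is protected together with group $\theta$. Only its matrix changes with $\theta$. Neighbors have divergence at most $216c_1^2\le1/8$, contradicting the claim.

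\medskip
\noindent$\bullet$ \textbf{Case 4: $\Rate\le3\sqrt{\phi d_uT}$ and $f<m$.} Let $\gamma=(m-f)/M$ and $\nu=\gamma+10/\sqrt M$. If $\nu>1/2$, then $\gamma>1/4$ or $M<1600$. Either way $\phi\le1600/M$, and Case 1 applies. So assume $\nu\le1/2$. Since $1/\phi=\max\{1,\gamma^2M\}$, we have $\nu^2M\le202/\phi$.

Define two mixtures of worlds, $\PP_+$ and $\PP_-$. System $\ell$ has matrix $\theta_\ell rE_1$. Under $\PP_\pm$, $\theta_1=\pm1$, and $\theta_2,\dots,\theta_M$ are independent signs of mean $\pm\nu$. Let $\mathcal G$ be the event that at least $m$ signs equal $\theta_1$, that is, $\sum_\ell\theta_\ell\theta_1\ge\gamma M$. This sum has mean at least $\gamma M+10\sqrt M$ and variance at most $M$. Chebyshev's inequality gives $\PP_\pm(\mathcal G)\ge0.99$.

On $\mathcal G$, all systems with sign $\theta_1$ are protected. Let $\mathcal A=\{\langle E_1,\widehat B\rangle>0\}$, for the estimate $\widehat B$ of system $1$. By Lemma~\ref{lem:reduce},
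\begin{equation}\label{eq:test}
\PP_+(\mathcal A)\ge0.89,\qquad\PP_-(\mathcal A)\le0.11.
\end{equation}
We show that the two mixtures are too close for this to hold.

\smallskip
\emph{One step.} Let $\mathcal F_t$ be generated by the seed and the states up to time $t$. The likelihood of a history is a product over $\ell$ of functions of $\theta_\ell$. So under either mixture, the signs are conditionally independent given $\mathcal F_t$, and so are the next states.

Fix $\ell\ge2$ and a history. Let $\pi=\pi_{\ell,t}$ and $\pi'$ be the posterior probabilities of $\theta_\ell=1$ under $\PP_+$ and $\PP_-$. Their odds differ by the factor $\rho=(\frac{1+\nu}{1-\nu})^2\le1+16\nu$. Therefore
\[
0\le\pi-\pi'=(\rho-1)\pi'(1-\pi)\le16\nu\min\{\pi',1-\pi'\}.
\]
Let $\mu=rE_1u^{(\ell)}_t$, and let $p_\pm$ be the density of $\mathcal N(\frac12x_t^{(\ell)}\pm\mu,I)$. The conditional densities of $x^{(\ell)}_{t+1}$ under the two mixtures are $\pi p_++(1-\pi)p_-$ and $\pi'p_++(1-\pi')p_-$. Their KL divergence is at most their $\chi^2$ divergence, which is at most
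\[
\frac{(\pi-\pi')^2}{\min\{\pi',1-\pi'\}}\int\frac{(p_+-p_-)^2}{p_++p_-}\le512\nu^2\pi\int(\sqrt{p_+}-\sqrt{p_-})^2\le512\nu^2\pi\|\mu\|^2 .
\]
For system $1$, the one-step divergence is $2\|rE_1u_t^{(1)}\|^2$. Let $\mathcal I$ be the sum of all one-step divergences along the history. Then
\[
\mathcal I\le\frac{2r^2}{d_u}\sum_{t<T}\Big(2\|u^{(1)}_t\|^2+512\nu^2\sum_{\ell\ge2}\pi_{\ell,t}\|u^{(\ell)}_t\|^2\Big).
\]

\emph{Total information.} The bound \eqref{eq:energy} covers only protected systems, and the weights $\pi_{\ell,t}$ let us restrict to them. Under $\PP_+$, the events $\mathcal G$ and $\{\theta_\ell=1\}$ are increasing in $(\theta_2,\dots,\theta_M)$. Harris' inequality for the posterior gives $\PP_+(\mathcal G\mid\mathcal F_t)\,\pi_{\ell,t}\le\PP_+(\mathcal G,\theta_\ell=1\mid\mathcal F_t)$. As $u_t^{(\ell)}$ is $\mathcal F_t$-measurable,
\[
\sum_{t<T}\E_+\big[\one(\mathcal G)\pi_{\ell,t}\|u_t^{(\ell)}\|^2\big]\le\sum_{t<T}\E_+\big[\one(\mathcal G,\theta_\ell=1)\|u_t^{(\ell)}\|^2\big]\le3Tr^2 .
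\]
The last step applies \eqref{eq:energy} conditionally on the signs. The same bound holds for system $1$. Using $Tr^4\le9c_1^2\phi d_u$ and $\phi\le1$, we obtain
\[
\E_+[\one(\mathcal G)\mathcal I]\le\frac{6Tr^4}{d_u}(2+512\nu^2M)\le Cc_1^2 .
\]
For small $c_1$, Markov's inequality gives $\PP_+(\mathcal I>1/8)\le0.01+8Cc_1^2\le0.1$.

\smallskip
\emph{Conclusion.} The divergence of the step from $t$ to $t+1$ is $\mathcal F_t$-measurable. Define a law $\PP'$ on histories as follows. It uses the transition kernel of $\PP_-$ as long as the running sum of divergences, including the current step, is at most $1/8$. Afterwards it uses the kernel of $\PP_+$. Then $\mathrm{KL}(\PP_+\|\PP')\le1/8$ as laws on histories, and $\PP'$ agrees with $\PP_-$ on $\{\mathcal I\le1/8\}$. By Pinsker's inequality,
\[
\PP_-(\mathcal A)\ge\PP'(\mathcal A,\ \mathcal I\le\tfrac18)\ge\PP_+(\mathcal A,\ \mathcal I\le\tfrac18)-\tfrac14\ge0.54 .
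\]
This contradicts \eqref{eq:test}.

\medskip
All four cases are impossible, which proves Theorem~\ref{thm:lower} with $c=c_0c_1$.\qed

\end{document}
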